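# THE WORST-CASE COMPLEXITY OF SOLVING NONLINEAR LEAST-SQUARES PROBLEMS WITH UNSHIFTED GAUSS-NEWTON SOLVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Dogleg, two-dimensional and curvilinear methods use gradients and Gauss-Newton directions in place of the shifted linear systems of the trust-region method. We determine the worst-case cost of this replacement, in unrestricted dimension, for all randomized algorithms that access the Jacobian through products and exact unshifted solves. Suppose that the Jacobian is $L$-Lipschitz with singular values in $[\sigma,M]$, that the initial residual norm is at most $R$, and that $\rho=\min\{M/\sqrt{LR},\sqrt{LR}/\sigma\}$ exceeds an absolute constant. For small $\epsilon$, an $\epsilon$-stationary point then costs $\Theta(\rho LR^3/\epsilon^2)$ operations, against $\Theta(LR^3/\epsilon^2)$ with shifts. For systems with $\|J^TF\|\ge\mu\|F\|$, $M\ge16\mu$ and $LR\le\mu^2/4$, the gap is exponential: a small residual $\epsilon$ costs $\Theta((M/\mu)\log(R/\epsilon))$, against $O(\log\log(R/\epsilon))$. For deterministic minimization with Lipschitz gradient and Hessian, we prove that exact Newton solves do not improve the first-order bounds $\epsilon^{-1/2}$ (convex) and $\epsilon^{-7/4}$ (nonconvex).

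**Key Words:** Nonlinear least squares, Gauss-Newton method, Trust regions, Curvilinear search, Oracle complexity.

## 1. INTRODUCTION

This paper concerns the problem

$$\text{Minimize}\quad f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J(x)$ and the norm is Euclidean. We write $g=J^TF$ and $H=J^TJ$.

The trust-region, or Levenberg-Marquardt, method chooses its step on the curve $-(H+\lambda I)^{-1}g$. Each value of the shift $\lambda$ gives a different linear system. Many methods avoid these systems by searching in a plane that contains the Gauss-Newton direction. Examples are the dogleg of Powell [21], the two-dimensional methods of Martínez [12] and of Byrd, Schnabel and Shultz [3], and the curvilinear search of Martínez and Santos [13].

Martínez and Santos observed that, in large problems, the choice of the plane curve hardly matters. They suggested that, for large $n$, the two-dimensional strategy is already far from the $n$-dimensional one. This leaves open how much is lost, and whether a better curve, a larger subspace or a longer memory could recover it.

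We answer both questions in the worst case. We allow an algorithm to evaluate $F$, to multiply by $J$ and $J^T$, and to solve exactly with $H$, at any points and with any vectors. It may combine the results in any way, but it has no other access to $J$. The dimension is unrestricted. With the notation and hypotheses of the abstract, our results are:

a) For stationary points, the loss is of the exact order $\rho$, which can be as large as $\sqrt{M/\sigma}$. If $\sigma\le LR/M$, exact Gauss-Newton solves do not improve the order obtained with products alone. Occasional shifted solves do not remove the loss (Theorems 2.1 and 3.1).

b) Near nonisolated zeros satisfying $\|J^TF\|\ge\mu\|F\|$, the Levenberg-Marquardt method converges superlinearly. Without shifts, the best dimension-independent rate is linear (Theorems 2.2 and 3.2).

c) For smooth convex or nonconvex minimization, deterministic algorithms with exact Newton solves have the same complexity, for small $\epsilon$, as gradient methods. A polynomial gap with regularized Newton methods remains under strong convexity (Theorem 4.1).

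The earlier negative results that we know concern one subproblem or particular methods. A plane may contain only a small fraction of the optimal model decrease [3], and Newton's method may be as slow as steepest descent [5]. Lower bounds for classes of algorithms are known for gradients and full Hessians [2, 4, 17], for products with a fixed matrix [7], and for methods of Gauss-Newton type that receive the whole linearization [25]. These do not distinguish unshifted from shifted solves. The usual hard examples for gradient methods cannot be used directly, because the inverse of a tridiagonal matrix is generally dense.

We remove this obstacle by embedding a matrix $K$ in the map $(x,y)\mapsto(Kx+y,x)$, whose inverse requires only a product with $K$. This is the Feistel construction of cryptography; see also [23] on banded matrices with banded inverses. Our nonlinear chain is adapted from [4], and quadratic chains were inserted between its links in [11]. Our treatment of randomization is related to the block Krylov reductions of [6, 7].

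In Section 2 we define the model and give an algorithm that attains the bounds. The lower bounds for (1) are proved in Section 3, and those for general minimization in Section 4. Section 5 contains conclusions and open questions.

## 2. THE MODEL AND AN OPTIMAL ALGORITHM

A *call* has inputs $x,v\in\mathbb R^n$, $u\in\mathbb R^m$ and $\lambda\ge0$. Its results are

$$F(x),\qquad J(x)v,\qquad J(x)^Tu,\qquad (H(x)+\lambda I)^+v, \tag{2}$$

where $+$ denotes the pseudoinverse. The call is *unshifted* if $\lambda=0$ and *shifted* otherwise. An *algorithm* chooses each input, and finally returns a point, as a measurable function of the previous results and of a random seed. It knows the dimensions and the constants of the class. Only calls are counted.

An iteration of the dogleg method, or of minimization in the plane of $g$ and $H^+g$, takes a bounded number of unshifted calls. Truncated conjugate gradients [22] also use only unshifted calls. So does Algorithm 2.1 of [13], including its scaled gradient, when its linear system is solved by $H^+$ or by unpreconditioned conjugate gradients.

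We consider maps, of any dimensions, such that for all $x,x'$,

$$\|F(0)\|\le R,\qquad \|J(x)\|\le M,\qquad \|J(x)-J(x')\|\le L\|x-x'\|, \tag{3}$$

where $R,M,L>0$. The class $\mathcal F$ consists of those for which $\|J(x)v\|\ge\sigma\|v\|$ for all $x,v$. Here $\sigma\ge0$, and

$$\rho=\min\left\{\frac{M}{\sqrt{LR}},\ \frac{\sqrt{LR}}{\sigma}\right\},$$

the second term being infinite if $\sigma=0$. The class $\mathcal G$ consists of the maps satisfying (3) and $\|J(x)^TF(x)\|\ge\mu\|F(x)\|$ for all $x$, where $0<\mu\le M$. We set $\kappa=M/\mu$.

Given a point $x$ and $\lambda>0$, define

$$\psi(d)=\tfrac12\|F+Jd\|^2+\tfrac\lambda2\|d\|^2,\qquad 
S_p=\operatorname{span}\{H^ig,\ (H^+)^{i+1}g:\ 0\le i<p\}.$$

Let $d(p)$ minimize $\psi$ on $S_p$, and let $d^*$ minimize it on $\mathbb R^n$. Computing $d(p)$ takes $O(p)$ unshifted calls.

The space $S_1$ is the classical search plane. The spaces $S_p$ are extended Krylov spaces [8], which were applied to trust-region subproblems in [1]. Part (a) of Lemma 2.1 below is the majorization principle of [14], and upper bounds using products alone are given in [15].

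**Algorithm 2.1**

Let $\epsilon>0$, $\lambda=LR$ and $x^0=0$. At $x^k$, proceed as follows.

*Step 1:* Compute $F(x^k)$ and $g(x^k)$.

*Step 2:* Compute $d^k=d(p)$, with $p=\lceil2\rho\rceil$.

*Step 3:* If $f(x^k)-\psi(d^k)>\epsilon^2/(64\lambda)$, set $x^{k+1}=x^k+d^k$ and begin the next iteration.

*Step 4:* Otherwise, return $x^k+d(\bar p)$, with $\bar p=\lceil\rho\log(4M/\sqrt\lambda)\rceil$.

**Lemma 2.1**

Let $F\in\mathcal F$, $\lambda>0$, $B=H+\lambda I$, and $\|d\|_B^2=d^TBd$.

(a) If $\lambda\ge L\|F(x)\|$ and $\psi(d)\le f(x)$, then $f(x+d)\le\psi(d)$.

(b) If $\rho_\lambda=\min\{M/\sqrt\lambda,\sqrt\lambda/\sigma\}\ge1$, then

$$\|d(p)-d^*\|_B\le2e^{-p/\rho_\lambda}\|d^*\|_B. \tag{4}$$

In particular, $f(x)-\psi(d(p))\ge\frac12(f(x)-\psi(d^*))$ when $p\ge2\rho_\lambda$.

**Proof.**

(a) Put $r=\|F\|$ and $a=\|F+Jd\|$. Since $a^2+\lambda\|d\|^2\le r^2$ and $\lambda\ge Lr$, we have $L^2\|d\|^2/4\le L(r-a)/2$. Therefore

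$$f(x+d)\le\tfrac12\left(a+\tfrac L2\|d\|^2\right)^2
=\tfrac12a^2+\tfrac12\|d\|^2\left(La+\tfrac{L^2}4\|d\|^2\right)\le\psi(d).$$

(b) We have $\psi(d)-\psi(d^*)=\frac12\|d-d^*\|_B^2$. So $d(p)$ is the $B$-orthogonal projection of $d^*$ on $S_p$.

This space contains the $p$-th conjugate gradient iterate for $Bd=-g$, started at zero, and the condition number of $B$ is at most $1+M^2/\lambda$. If $\sigma>0$, it also contains the $p$-th iterate preconditioned by $H$. The preconditioned matrix $I+\lambda H^{-1}$ has condition number at most $1+\lambda/\sigma^2$.

For condition number $\gamma$, the relative error of conjugate gradients in the $B$-norm is at most $2e^{-2p/\sqrt\gamma}$ (see [9]). Since $\sqrt{1+\rho_\lambda^2}\le2\rho_\lambda$, we obtain (4). The last assertion follows from $4e^{-4}<1/2$. □

**Theorem 2.1**

Let $F\in\mathcal F$, $\rho\ge1$ and $0<\epsilon\le LR^2/M$. Algorithm 2.1 returns a point with $\|g\|\le\epsilon$ after $O(\rho LR^3/\epsilon^2)$ unshifted calls. If shifted calls are allowed, $O(LR^3/\epsilon^2)$ calls suffice.

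**Proof.**

By Lemma 2.1(a) and induction, $\|F(x^k)\|\le R$, and every iteration but the last decreases $f$ by more than $\epsilon^2/(64\lambda)$. So there are at most $1+32LR^3/\epsilon^2$ iterations. Since $M^2/\lambda\le LR^3/\epsilon^2$, the cost of Step 4 is also within the stated bound.

At the last iteration, Lemma 2.1(b) gives $\|d^*\|_B\le\epsilon/(4\sqrt\lambda)$. Its projection $d=d(\bar p)$ therefore satisfies $\|d\|\le\epsilon/(4\lambda)$. Denoting values at the returned point by a subscript $+$, we have

$$g_+=(J_+-J)^TF_++J^T(F_+-F-Jd)+B(d-d^*)-\lambda d.$$

By Lemma 2.1(a), $\|F_+\|\le R$. So the first and last terms have norm at most $\epsilon/4$ each. The second has norm at most $ML\|d\|^2/2\le\epsilon/32$. By (4) and $\|B\|\le2M^2$, the third has norm at most $\epsilon/4$. Hence $\|g_+\|\le\epsilon$.

The same argument applies with $d^*$ in Steps 2 and 4, and one shifted call gives $d^*$. □

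**Theorem 2.2**

Let $F\in\mathcal G$, $LR\le\mu^2/4$ and $0<\epsilon\le R/16$. A point with $\|F\|\le\epsilon$ can be found with $O(\kappa\log(R/\epsilon))$ unshifted calls. If shifted calls are allowed, $O(\log\log(R/\epsilon))$ calls suffice.

**Proof.**

Let $r=\|F(x)\|\in(0,R]$ and $t=Lr/\mu^2\le1/4$. For $0<\mu'<\mu$, a minimizer of $\|F(z)\|+\mu'\|z-x\|$ is a zero of $F$, because elsewhere the gradient of $\|F\|$ has norm at least $\mu$. So there is a zero within distance $r/\mu$ of $x$. Evaluating $\psi$ at the step to this zero gives

$$2\psi(d^*)\le r^2\left(t^2/4+\lambda/\mu^2\right).$$

Take $\lambda=\mu^2/4$. Then $\psi(d^*)\le f(x)/2$. By Lemma 2.1 with $\sigma=0$, the step $d(\lceil4\kappa\rceil)$ multiplies $f$ by at most $3/4$. This proves the first bound.

Now take $\lambda=Lr$ and the step $d^*$. The new values satisfy $r_+\le\sqrt{2t}\,r$ and $2t_+\le(2t)^{3/2}$. Since $2t\le1/2$ initially, the second bound follows. □

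The second part of Theorem 2.2 is a version of the known superlinear convergence under an error bound [24].

## 3. LOWER BOUNDS FOR LEAST SQUARES

We begin by reducing arbitrary algorithms to a count of rows.

Let $E=\mathbb R^{T\times q}$, with the Frobenius norm. We take $\mathbb R^n=E^2$, and $\mathbb R^m=E^2$ or $E^2\times\mathbb R$. Let $e$ be the first coordinate vector of $\mathbb R^q$. Given $\theta\in(0,1)$, a subspace $W\subset\mathbb R^q$ is *admissible* if the projection of $e$ on $W$ has norm at most $\theta$.

Relative to $W$, a matrix $X\in E$ has *level $j$* if all its rows of index greater than $j$ belong to $W$. A vector of $\mathbb R^n$ or $\mathbb R^m$ has level $j$ if both of its matrix components do. These vectors form a subspace, which increases with $j$. If $W$ is admissible and $X$ has level $j$, then

$$|(Xe)_i|\le\theta\|X\|\qquad(i>j). \tag{5}$$

Left multiplication by a bidiagonal matrix raises the level by at most one.

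**Lemma 3.1**

Let $q\ge60T^2/\theta^2$. Fix $F$, a set of acceptable points, and integers $j_0,j_1\ge1$. Assume that, for every admissible $W$ and every $0\le j<T$:

(i) No point of level $j$ is acceptable.

(ii) If the vector inputs of a call have level $j$, its results have level $j+j_0$ when it is unshifted, and level $j+j_1$ when it is shifted.

Consider an algorithm with at most $\nu_0$ unshifted and $\nu_1$ shifted calls, where $j_0\nu_0+j_1\nu_1<T$. Then there are orthogonal matrices $U,V$ such that, on the map $VF(U^T\cdot)$, its output $x$ has $U^Tx$ acceptable with probability at most $1/10$.

**Proof.**

Choose $U,V$ uniformly and independently. A call for the rotated map is answered by making the call for $F$ at $(U^Tx,U^Tv,V^Tu)$ and multiplying the results by $U$ or $V$.

We reveal $U$ only as it is needed. At each moment it is known on a subspace $P$. By invariance of the uniform measure, its conditional distribution is uniform among the orthogonal matrices with this restriction.

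If an input is not in $UP$, then $U^T$ sends its component orthogonal to $UP$ to a uniformly distributed direction of $P^\perp$. We generate this direction by projecting a new standard Gaussian vector on $P^\perp$, and we add it to $P$. If a result $y$ of a call for $F$ is not in $P$, we generate $Uy$ in the same way, with separate randomness, and we add $y$ to $P$. We treat $V$ likewise, and we treat the output as one more input.

Thus every input to $F$ is a linear combination of earlier results and of the Gaussian vectors used for inputs. At most $2T$ such Gaussian vectors in $\mathbb R^n$ and $T$ in $\mathbb R^m$ are needed, and they may be drawn in advance. Let $W$ be the span of all the rows of their matrix components.

The distribution of $W$ is rotation invariant, and $\dim W\le6T^2$. So the expected squared projection of $e$ on $W$ is at most $6T^2/q$. By Markov's inequality, $W$ is admissible with probability at least $9/10$.

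The Gaussian vectors have level zero. When $W$ is admissible, (ii) and induction show that $U^Tx$ has level $j_0\nu_0+j_1\nu_1$. By (i), it is not acceptable. Since the average probability of success is at most $1/10$, some pair $U,V$ has the required property. □

Next we construct a chain of $N\ge1$ blocks, each with $\ell+1\ge2$ coordinates. Within a block, index the coordinates by $0,\dots,\ell$. Put $m_0=m_\ell=1$, $m_i=1/\ell$ otherwise, and $\omega_i=z_i/\sqrt{m_i}$. Define $K_0$ by

$$(K_0z)_0=0,\qquad (K_0z)_i=\sqrt{2\ell}\,(\omega_i-\omega_{i-1})\quad(1\le i\le\ell).$$

Set

$$T=N(\ell+1),\qquad K=\operatorname{Diag}(K_0,\dots,K_0),\qquad Q=I+\tfrac12K^TK.$$

The matrix $K$ is lower bidiagonal, and $\|K\|\le3\ell$.

Fix nonnegative, nondecreasing $C^\infty$ functions $\Psi,\Phi$ whose derivatives have compact support, such that

$$\Psi=0\text{ on }(-\infty,\tfrac12],\qquad \Psi=1\text{ on }[1,\infty),\qquad \Phi'=51\text{ on }[-51,51].$$

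For $z=(z_1,\dots,z_T)$, let $a_i$ and $b_i$ be the first and last coordinates of block $i$. With $b_0=1$, define

$$h(z)=\sum_{i=1}^N\Psi(b_{i-1})\Phi(a_i). \tag{6}$$

The terms depend on disjoint sets of at most two coordinates. Hence $0\le h\le CN$, $\|\nabla h\|\le C\sqrt N$, and $\nabla^2h$ is bounded by $C$ and $C$-Lipschitz, for an absolute constant $C$.

**Lemma 3.2**

(a) If $z_i\le1/2$ for all $i>j$, then the entries of $\nabla h(z)$ and the rows of $\nabla^2h(z)$ of index greater than $j+1$ vanish.

(b) If $\|z-Q^{-1}\nabla h(z)\|\le1$, then $z_T\ge1$.

**Proof.**

(a) The first term of (6) depends only on $z_1$. Every other term has the form $\Psi(z_s)\Phi(z_{s+1})$. If $s>j$, it vanishes at $z$ with all its derivatives.

(b) Let $Q_0=I+\frac12K_0^TK_0$. In the variables $\omega$, the last column of $Q_0^{-1}$ minimizes

$$\tfrac12\sum m_i\omega_i^2+\tfrac\ell2\sum(\omega_i-\omega_{i-1})^2-\omega_\ell.$$

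Summing the optimality conditions gives

$$\ell(\omega_{i+1}-\omega_i)=\sum_{s\le i}m_s\omega_s\quad(i<\ell),\qquad \sum_{s\le\ell}m_s\omega_s=1.$$

So the $\omega_i$ are positive and increasing, and $\omega_{i+1}\le(1+2/\ell)\omega_i$. Since $\sum m_s\le3$, we get $1\le3\exp(2)\,\omega_0$. Therefore

$$(Q_0^{-1})_{\ell\ell}\ge(Q_0^{-1})_{\ell0}\ge1/25.$$

Suppose that $b_i<1$ for some $i$, and take the first such $i$. In block $i$, the vector $\nabla h(z)$ has first entry $\alpha=\Phi'(a_i)\ge0$, last entry $\beta\ge0$, and zeros elsewhere. The hypothesis gives

$$1>b_i\ge(\alpha+\beta)/25-1,$$

so $\alpha+\beta<50$. Since $\|Q_0^{-1}\|\le1$, it also gives $|a_i|\le\alpha+\beta+1<51$. But then $\alpha=51$, a contradiction. □

**Theorem 3.1**

There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$ and $0<\epsilon\le LR^2/M$. Suppose that a randomized algorithm makes at most $\nu_0$ unshifted and $\nu_1$ shifted calls and, for every $F\in\mathcal F$, returns a point with $\|g\|\le\epsilon$ with probability at least $1/2$. Then

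$$\frac{\nu_0}{\rho}+\nu_1\ \ge\ c\,\frac{LR^3}{\epsilon^2}. \tag{7}$$

**Proof.**

*The map.* Let $\chi_0:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\Lambda\ge N$ and $X\in E$, set

$$w(X)=\chi_0(\|X\|^2/\Lambda^2)\,h(Xe).$$

The first and second derivatives of the cutoff are $O(1/\Lambda)$ and $O(1/\Lambda^2)$. So there is an absolute constant $C_1\ge1$, independent of $\Lambda$ and $q$, such that

$$0\le w\le C_1N,\qquad \|\nabla w\|\le C_1\sqrt N,\qquad \|\nabla^2w\|\le C_1.$$

Take $\Lambda=2C_1N$, $\theta=1/(4\Lambda)$, and $q$ as in Lemma 3.1. Define

$$\begin{aligned}
A(X,Y)&=(KX+Y,\ X),\\
\varphi(X,Y)&=\tfrac12\|Y\|^2+2C_1N-w(X),\\
F(X,Y)&=\left(A(X,Y),\ \sqrt{2\varphi(X,Y)}\right).
\end{aligned} \tag{8}$$

The inverse of $A$ is

$$A^{-1}(Z_1,Z_2)=(Z_2,\ Z_1-KZ_2). \tag{9}$$

The transposes of $A$ and $A^{-1}$ are obtained by replacing $K$ by $K^T$. Thus all four maps have norm at most $4\ell$ and raise levels by at most one.

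Let $\xi=\nabla\sqrt{2\varphi}$. Since $2\varphi\ge\|Y\|^2+2C_1N$, we have $\|\xi\|^2\le C_1$. The Hessian of $\sqrt{2\varphi}$ is $(\nabla^2\varphi-\xi\xi^T)/\sqrt{2\varphi}$, whose norm is at most $\sqrt{2C_1/N}$. Hence, with $C_0=4+2\sqrt{C_1}$,

$$\|F(0)\|\le C_0\sqrt N,\qquad \operatorname{Lip}(J)\le\frac{C_0}{\sqrt N},\qquad \frac{\|v\|}{4\ell}\le\|Jv\|\le C_0\ell\|v\|. \tag{10}$$

*Condition (i).* Call a point acceptable if $\|g\|\le1$. The components of $g$ are

$$g_X=K^T(KX+Y)+X-\nabla w(X),\qquad g_Y=KX+2Y.$$

Therefore

$$X-Q^{-1}\nabla w(X)=Q^{-1}\left(g_X-\tfrac12K^Tg_Y\right).$$

The right-hand side has norm at most $\|g\|$, because $Q^{-1}(I+\frac14K^TK)Q^{-1}\preceq I$.

At an acceptable point it follows that $\|X\|\le1+C_1\sqrt N\le\Lambda$. So $\nabla w(X)=\nabla h(Xe)e^T$, and Lemma 3.2(b), applied to the first column, gives $(Xe)_T\ge1$. If the point had level $j<T$, (5) would give $|(Xe)_T|\le1/4$. This proves (i).

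*Condition (ii).* Let the inputs have level $j$. If $\|X\|\ge2\Lambda$, then $\nabla w(X)=0$. Otherwise $\nabla w(X)$ is a combination of $X$ and $\nabla h(Xe)e^T$, and the latter has level $j+1$ by (5) and Lemma 3.2(a). So $\xi$ and the first three results in (2) have level $j+1$.

Now $H=A^TA+\xi\xi^T$. By the Sherman-Morrison formula, $(H+\lambda I)^{-1}v$ is a combination of

$$(A^TA+\lambda I)^{-1}v\qquad\text{and}\qquad(A^TA+\lambda I)^{-1}\xi.$$

For $\lambda=0$, both have level $j+3$, by (9). For $\lambda>0$, the inverse only combines rows belonging to the same block, so it raises levels by at most $\ell$. Thus (ii) holds with $j_0=3$ and $j_1=\ell+1$.

*Scaling.* Let $\rho_0=C_0^2$, and choose

$$\ell=\left\lfloor\frac{\rho}{4C_0}\right\rfloor,\qquad N=\left\lfloor\frac{LR^3}{C_0^4\epsilon^2}\right\rfloor,\qquad \alpha=\frac{R}{C_0\sqrt N},\qquad \beta=\frac{\sqrt{LR}}{C_0}.$$

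Both integers are positive, since $C_0\ge4$ and $LR^3/\epsilon^2\ge M^2/(LR)\ge\rho^2$.

Let $\hat F(x)=\alpha F(\beta x/\alpha)$. By (10), $\|\hat F(0)\|\le R$, and its Jacobian is $L$-Lipschitz with singular values in

$$\left[\sqrt{LR}/(4C_0\ell),\ \ell\sqrt{LR}\right]\subset[\sigma,M].$$

So $\hat F$ and all its rotations belong to $\mathcal F$. Scaling preserves levels and multiplies the gradient of $f$ by $\alpha\beta\ge\epsilon$. Lemma 3.1 therefore gives

$$3\nu_0+(\ell+1)\nu_1\ge N(\ell+1).$$

Dividing by $\ell+1>\rho/(4C_0)$, we obtain (7). □

**Remark.**

The construction has a simple interpretation. In an unshifted solve, a change of $Y$ cancels the coupling term $KX$ at no cost, and so the solve does not see along the chain. The true objective does charge for $Y$. It does so through the second derivatives of the last residual, which $H$ omits. A shift restores this charge, and one solve then crosses a whole block.

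The map (8) has $m=n+1$ and no zeros. The next theorem concerns square, solvable systems.

**Theorem 3.2**

Let $L,R>0$, $\kappa\ge16$ and $0<\epsilon\le R/(16\kappa)$. Suppose that a randomized algorithm makes at most $\nu_0$ calls, all unshifted, and, for every $F\in\mathcal G$ with $m=n$, returns a point with $\|F\|\le\epsilon$ with probability at least $1/2$. Then

$$\nu_0\ge\frac{\kappa}{128}\log\frac R\epsilon.$$

**Proof.**

*The map.* Put

$$\tau=1-8/\kappa,\qquad T=1+\left\lfloor\frac\kappa{32}\log\frac R\epsilon\right\rfloor,\qquad\theta=\tfrac12,$$

and take $q$ as in Lemma 3.1. In this proof, $K$ is the $T\times T$ lower bidiagonal matrix with diagonal $1$ and subdiagonal $-\tau$. Its singular values lie in $[8/\kappa,2]$. With $e_i$ the coordinate vectors of $\mathbb R^T$, define

$$r(X)=KX-e_1e^T,\qquad \omega(X)=\frac{\|r(X)\|^2}{1+\|r(X)\|^2},\qquad s(X)=\frac{X}{\sqrt{1+\|X\|^2}},$$

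$$F(X,Y)=(r(X),0)+\delta\,\omega(X)\,(s(Y),s(X)).$$

The map multiplying $\delta$ has bounded first and second derivatives, and its norm is at most $\|r\|$. So $J^TF=(K^Tr,0)+O(\delta)\|r\|$, uniformly in $X,Y$. For small $\delta>0$, we therefore have

$$\|F(0)\|\le2,\qquad\|J\|\le4,\qquad\|J^TF\|\ge\frac4\kappa\|F\|,\qquad\|F\|\ge\tfrac12\|r\|,$$

and $\operatorname{Lip}(J)=O(\delta)$. Decreasing $\delta$ if necessary, the map $\hat F(x)=\frac R2F(Mx/(2R))$ belongs to $\mathcal G$. The inequality $\|\hat F\|\le\epsilon$ implies $\|r\|\le4\epsilon/R$, and we call points with this property acceptable.

*Condition (i).* Let $y=(\tau^{T-1},\dots,\tau,1)^T$. Then $y^TK=e_T^T$ and $\|y\|^2\le\kappa/8$. Hence

$$y^Tr(X)=e_T^TX-\tau^{T-1}e^T.$$

If $X$ has level $j<T$, its last row is in $W$. The distance from $e$ to $W$ exceeds $1/2$. Therefore

$$\|r(X)\|>\frac{\tau^{T-1}}{\sqrt\kappa}\ge\sqrt{\frac{\epsilon}{\kappa R}}\ge\frac{4\epsilon}R,$$

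where we used $\tau\ge\exp(-16/\kappa)$. This proves (i).

*Condition (ii).* Let the inputs have level $j<T$. By (i), $\omega(X)>0$. We have $J=A+\xi\eta^T$, where

$$A=\begin{pmatrix}K&\delta\omega s'(Y)\\ \delta\omega s'(X)&0\end{pmatrix},\qquad \xi=\delta(s(Y),s(X)),\qquad\eta=(\nabla\omega,0).$$

Here $\xi$ has level $j$. Since $\nabla\omega$ is a multiple of $K^Tr$, $\eta$ has level $j+2$.

The operator $s'(X)$ is positive definite, and it is a multiple of the identity plus a rank-one term along $X$. So it preserves every level $i\ge j$, as does its inverse. The same holds for $s'(Y)$. By block substitution, $A$ is invertible, and $A,A^T,A^{-1},A^{-T}$ raise every level $i\ge j$ by at most one. In particular, the first three results in (2) have level $j+2$.

If $1+\eta^TA^{-1}\xi\ne0$, the Sherman-Morrison formula gives $J^{-1}$. Otherwise, the kernels of $J$ and $J^T$ are spanned by $A^{-1}\xi$ and $A^{-T}\eta$. Let $P_1$ and $P_2$ be the orthogonal projectors on their respective complements. Then $JA^{-1}P_2=P_2$, so $J^+=P_1A^{-1}P_2$. In both cases, for all $v,u'$,

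$$\begin{aligned}
(J^+)^Tv&\in\operatorname{span}\{A^{-T}v,\ A^{-T}\eta,\ A^{-T}A^{-1}\xi\},\\
J^+u'&\in\operatorname{span}\{A^{-1}u',\ A^{-1}\xi,\ A^{-1}A^{-T}\eta\}.
\end{aligned}$$

So $H^+v=J^+(J^+)^Tv$ has level $j+4$. Condition (ii) holds with $j_0=4$ and, trivially, $j_1=T$. Lemma 3.1 gives $4\nu_0\ge T$, as required. □

## 4. LOWER BOUNDS FOR NEWTON DIRECTIONS

Let now $f$ be a general $C^2$ function. A *Newton call* at $(x,v)$ returns

$$f(x),\qquad\nabla f(x),\qquad\nabla^2f(x)v,\qquad\nabla^2f(x)^+v.$$

The cost of the auxiliary variables can no longer be left out of the matrix. We use instead a cost whose second derivative vanishes at zero. For $z,y\in\mathbb R^T$, consider

$$f(z,y)=\tfrac12\|Gz-\beta e_1+\delta y\|^2+\tfrac{\delta^2}2\|z\|^2-h(z)+\sum_{i=1}^T\zeta(y_i). \tag{11}$$

Here $G$ is lower bidiagonal, $\beta\in\mathbb R$, $\delta>0$, $h$ is either zero or the function (6), and $\zeta\in C^2$ satisfies $\zeta(0)=\zeta'(0)=\zeta''(0)=0$. For a matrix $U$ with $2T$ orthonormal columns, set

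$$f_U(x)=f(U^Tx)+\tfrac12\|(I-UU^T)x\|^2.$$

In this section, $(z,y)$ has *level $j$* if $z_i=y_i=0$ for all $i>j$.

**Lemma 4.1**

For every deterministic algorithm with at most $\nu$ Newton calls, there is $U$ such that its output $x$ on $f_U$ has $U^Tx$ of level $4\nu$.

**Proof.**

Consider a call for (11) with inputs of level $j$, and let $\mathcal H$ be the Hessian. By Lemma 3.2(a), the gradient and $\mathcal Hv$ have level $j+1$.

Suppose that $\mathcal Hd=v'$, where $v'$ has level $s\ge j$. With $a=Gd_z+\delta d_y$, this system reads

$$G^Ta+\delta^2d_z-\nabla^2h(z)d_z=v'_z,\qquad \delta a+\operatorname{Diag}(\zeta''(y_i))\,d_y=v'_y.$$

The second equation gives $a_i=0$ for $i>s$. The first then gives $(d_z)_i=0$ for $i>s+1$. By the definition of $a$, $(d_y)_i=0$ for $i>s+2$. So every solution $d$ has level $s+2$.

Taking $v'=0$, we see that every vector of $\ker\mathcal H$ has level $j+2$. Hence the projection $v'$ of $v$ on the range of $\mathcal H$ has level $j+2$. Since $\mathcal H^+v$ solves $\mathcal Hd=v'$, it has level $j+4$.

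We now use the resisting oracle of [17], in dimension $2T+2\nu+1$. Before call $t$, only the columns of $U$ corresponding to $z_i,y_i$ with $i\le4(t-1)$ are fixed. On receiving the inputs, we fix the next four pairs, if they exist. Each new column is chosen orthogonal to the earlier columns and to all inputs received so far.

The images under $U^T$ of the inputs of call $t$ then have level $4(t-1)$, and the results for $f$ have level $4t$. So the answers for $f_U$ depend only on the columns already fixed. At the end, we choose the remaining columns orthogonal also to the output. □

**Theorem 4.1**

There is an absolute constant $c>0$ such that every deterministic algorithm needs, in the worst case over all dimensions, at least the following numbers of Newton calls. In each case the Hessian is $L$-Lipschitz and all parameters are positive.

(a) For convex $f$ with $M$-Lipschitz gradient and a minimizer of norm at most $D$, obtaining $f(x)-\min f\le\epsilon$ requires $c\sqrt{MD^2/\epsilon}$ calls, if $\epsilon$ is small enough in terms of $M,L,D$.

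(b) For $\mu$-strongly convex $f$ with minimizer of norm at most $D$, obtaining $f(x)-\min f\le\mu D^2$ requires $c(LD/\mu)^{2/5}$ calls, if $LD/\mu$ exceeds an absolute constant. No bound on the Lipschitz constant of the gradient is prescribed here.

(c) For $f$ with $M$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, obtaining $\|\nabla f(x)\|\le\epsilon$ requires $c\,\Delta M^{1/2}L^{1/4}\epsilon^{-7/4}$ calls, if $\epsilon$ is small enough in terms of $M,L,\Delta$.

**Proof.**

*The convex function.* In (11), take $T\ge50$, $h=0$, $\delta=1$, $\beta=\sqrt T$, and $\zeta''(t)=\min\{\sqrt T|t|,1\}$. Let $G$ have diagonal $T$ and subdiagonal $-T$.

As in (9), the map $(z,y)\mapsto(Gz+y,z)$ and its inverse have norm at most $3T$. So the Hessians of $f$ and $f_U$ have eigenvalues in $[1/(9T^2),10T^2]$, and they are $\sqrt T$-Lipschitz. The point $z_i=T^{-1/2}(1-i/T)$, $y=0$ shows that $\min f\le1$.

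Suppose that $f(z,y)\le2$. Since $\zeta(t)\ge\frac12\max\{|t|-T^{-1/2},0\}^2$, we have

$$\|z\|\le2,\qquad\|y\|\le3,\qquad\|Gz-\beta e_1\|\le5.$$

In particular, the minimizer has norm at most $4$. If $(z,y)$ has level $j<T$, the first $j+1$ entries of $Gz-\beta e_1$ add up to $-\sqrt T$. The Cauchy-Schwarz inequality gives $j+1\ge T/25$. By Lemma 4.1, reaching accuracy $1$ on every $f_U$ requires $4\nu+1\ge T/25$, and hence $\nu\ge T/200$.

The function $\alpha f_U(4x/D)$ has minimizer of norm at most $D$. Its Hessian has eigenvalues in $[\alpha/(T^2D^2),\,160\alpha T^2/D^2]$ and Lipschitz constant at most $64\alpha\sqrt T/D^3$.

For (a), take $\alpha=\epsilon$ and $T=\lfloor\sqrt{MD^2/(160\epsilon)}\rfloor$. The Lipschitz constant of the Hessian is $O(\epsilon^{3/4})$, so it is at most $L$ for small $\epsilon$.

For (b), take $T=\lfloor(LD/(64\mu))^{2/5}\rfloor$ and $\alpha=\mu T^2D^2\ge\mu D^2$.

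*The nonconvex function.* Let $T=N(\ell+1)$, $Q$ and $h$ be as in Lemma 3.2. Since $Q$ is tridiagonal and positive definite, Cholesky factorization in reverse order gives a lower bidiagonal $G$ with $G^TG=Q$. Take $\beta=0$, $\zeta''(t)=\min\{|t|,1\}$ and $\delta\le1$.

For an absolute constant $C_2$, the function $f_U$ has $C_2\ell^2$-Lipschitz gradient and $C_2$-Lipschitz Hessian, and $f_U(0)-\inf f_U\le C_2N$. Moreover, for fixed $N$ and $\ell$,

$$\nabla f(z,y)=\big(Qz-\nabla h(z),\ (\zeta'(y_i))_i\big)+O(\delta)\|(z,y)\|.$$

Since $Q\succeq I$, and $\nabla h$ and $\zeta'(t)-t$ are bounded, the set where $\|\nabla f\|\le1/2$ is bounded uniformly for small $\delta$. So we can fix $\delta>0$ such that $\|Qz-\nabla h(z)\|\le1$ on this set. By Lemma 3.2(b), $z_T\ge1$ there. Since $\|\nabla f_U(x)\|\ge\|\nabla f(U^Tx)\|$, Lemma 4.1 shows that reaching $\|\nabla f_U\|\le1/2$ requires $4\nu\ge N(\ell+1)$.

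Finally, use the function $2\epsilon\gamma f_U(x/\gamma)$, with

$$\gamma=\sqrt{\frac{2C_2\epsilon}{L}},\qquad \ell=\left\lfloor\sqrt{\frac{M\gamma}{2C_2\epsilon}}\right\rfloor,\qquad N=\left\lfloor\frac{\Delta}{2C_2\epsilon\gamma}\right\rfloor.$$

It belongs to the class in (c). For small $\epsilon$, both integers are positive and $N\ell$ is at least a constant times $\Delta M^{1/2}L^{1/4}\epsilon^{-7/4}$. □

**Remark.**

The orders in (a) and (c) are attained with gradients alone, by the accelerated methods of [18] and [10]. So both bounds are sharp. For algorithms restricted to gradients, (a) is classical. The exponent $7/4$ in that setting is, to our knowledge, due to Zhou [26], improving the $12/7$ of [4]. What is new here is that these bounds hold in the presence of exact Newton solves.

## 5. CONCLUSIONS

Table 1 collects the results, under the hypotheses of the corresponding theorems. The last three entries of its right column are known iteration bounds for regularized Newton methods, and $\tilde O$ hides logarithmic factors.

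| Problem | Algorithms covered | Without shifts | With shifts |
|---|---|---|---|
| Stationary point in $\mathcal F$ | randomized | $\Theta(\rho LR^3/\epsilon^2)$ | $\Theta(LR^3/\epsilon^2)$ |
| Zero in $\mathcal G$, $LR\le\mu^2/4$ | randomized | $\Theta(\kappa\log(R/\epsilon))$ | $O(\log\log(R/\epsilon))$ |
| Convex minimization | deterministic | $\Theta(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-2/7})$ [16] |
| Strongly convex, accuracy $\mu D^2$ | deterministic | $\Omega((LD/\mu)^{2/5})$ | $\tilde O((LD/\mu)^{2/7})$ [16] |
| Nonconvex minimization | deterministic | $\Theta(\epsilon^{-7/4})$ | $O(\epsilon^{-3/2})$ [19] |

Table 1 – Worst-case complexity without and with shifts.

The distance between plane searches and the full trust-region method, which Martínez and Santos attributed to large dimension, is real in the worst case. No choice of curve, subspace or memory within our model removes it. Large dimension is necessary for it, since $n$ products determine the Jacobian. The dimension of the examples in Theorem 3.1 can be taken polynomial in $\rho$ and $LR^3/\epsilon^2$.

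These results do not predict performance on typical problems, and we report no numerical experiments. They do not cover methods that use the entries of $J$ in other ways, such as incomplete factorizations. Also, Theorem 3.1 cannot hold for arbitrarily small $\epsilon$ on square systems with $\sigma>0$, where the damped Newton method has a first phase of $O(LR/\sigma^2)$ iterations followed by quadratic convergence [20].

Two questions remain open. We do not know whether Theorem 4.1 holds for randomized algorithms, or whether the exponent $2/5$ in its part (b) is sharp.
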